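# Minimax rates for multivariate categorical response regression with unknown baseline association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the error bound of Molstad and Rothman for their penalized likelihood estimator of a regression with a $J\times K$ categorical response. Suppose that $s$ of $p$ predictors are relevant and that $s_L$ of these affect the log odds ratios. Let $N_*=s_L(J-1)(K-1)+s\{J+K-2+\log(ep/s)\}$. For sub-Gaussian predictors and bounded coefficient vectors, the minimax squared Frobenius error is of order $JKN_*/n$. The estimator, with its columns truncated, attains this rate once $n\gtrsim N_*+\log^4(ep)$, and truncation is unnecessary when the rate is at most one. An unpenalized intercept does not enter $N_*$, so the baseline association costs nothing even when it has far more parameters than there are observations. We also allow approximate sparsity, improve the bound for fixed designs, and treat any number of responses.

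## 1 Introduction

When two categorical outcomes are recorded on each subject, their joint distribution is a contingency table that changes with the predictors. A predictor may leave the table unchanged, move only its margins, or alter the association between the outcomes. Molstad and Rothman (2023), hereafter MR, proposed an estimator that sorts predictors into these three types. Their main theorem bounds its Frobenius error. In this article we replace that bound by the minimax rate and reduce the required sample size to essentially the smallest possible. We consider two responses until Section 4.

### 1.1 Bivariate categorical response regression model

Let $\mathcal Y=[J]\times[K]$, with $J,K\ge2$, be the set of cells, and let $q=JK$. Given $x\in\mathbb R^p$, the response $Y$ has mass function
$$
\pi(y\mid x)=\frac{\exp\{a^\dagger(y)+x^\top\beta^\dagger(y)\}}{\sum_{\tilde y\in\mathcal Y}\exp\{a^\dagger(\tilde y)+x^\top\beta^\dagger(\tilde y)\}},\qquad y\in\mathcal Y. \tag{1}
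$$
Here $a^\dagger\in\mathbb R^q$ is the intercept and $\beta^\dagger\in\mathbb R^{p\times q}$. We write $\beta(y)$ for a column of a matrix $\beta$ and $\beta_m$ for a row. A matrix is *centered* if each row sums to zero. Centering does not change (1), so we take $\beta^\dagger$ to be centered.

### 1.2 Parsimonious parametric restrictions

Let $D$ be the matrix with $q$ rows and one column for each $2\times2$ subtable, holding the contrast $(1,-1,-1,1)$ of its log odds ratio. Predictor $m$ is irrelevant if $\beta^\dagger_m=0$. It can affect only the margins if $D^\top\beta^\dagger_m=0$, in which case its row has $d=J+K-2$ free parameters. Otherwise the row has $\omega=(J-1)(K-1)$ more. If $s$ predictors are relevant and $s_L$ of them affect the log odds ratios, a natural measure of complexity is
$$
N_*=s_L\,\omega+s\{d+\log(ep/s)\}. \tag{2}
$$

### 1.3 Existing error bounds

Theorem 1 of MR concerns a fixed design and a penalized intercept. With probability $1-\alpha$, it gives
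$$
\|\hat\beta-\beta^\dagger\|_F\lesssim\frac{\sqrt s+\phi_2\sqrt{q s_L}}{\kappa}\sqrt{\frac{q+\log(p/\alpha)}{n}}, \tag{3}
$$
where $\kappa$ is a restricted eigenvalue and $\phi_2$ is the ratio of the tuning parameters. It requires the product of this bound and $\max_i\|x_i\|_2$ to be below a constant. Since $\kappa\le1/q$ (Remark 1), the comparison for standardized predictors is as follows.

| | MR, at best | This article |
|---|---|---|
| Squared Frobenius error | $q^2s(q+\log p)/n$ | $qN_*/n$, which is minimax |
| Sample size | $p\,q^2s(q+\log p)$ | $N_*+\log^4(ep)$ |
| Intercept | counted in $s$ and $s_L$ | need not be counted |

Zhao, Molstad and Rothman (2024) decompose the coefficients into ANOVA subspaces and prove error bounds for group lasso estimators through restricted strong convexity. Kim et al. (2026) analyze a penalized composite likelihood in dimension $o(n^{1/4})$.

For one response with $q$ classes, Abramovich, Grinshtein and Levy (2021) obtain classification rates governed by $s\{q+\log(ep/s)\}/n$, as in linear regression with groups (Lounici et al., 2011). Their constants depend on a lower bound for the class probabilities, which cannot exceed $1/q$. Tian et al. (2023) use design and signal assumptions like ours, with entrywise sparsity. They require $n\gtrsim q^5s\log(qp)$, and their upper and lower error bounds differ by a factor $q^{3/2}$. We know of no earlier result that determines the rate jointly in $J$, $K$, $s$ and $s_L$.

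Restricted strong convexity is a real obstacle at small sample sizes. If all cells are equally likely and the log weight of one is lowered by $z$, the Kullback–Leibler divergence is at most $z/q$, whereas the Hessian suggests order $z^2/q$. Quadratic growth therefore fails at large Frobenius distances, which are unavoidable when $n\ll qN_*$. We use only quadratic-to-linear growth, and let the penalty control the cells with unusually large noise.

### 1.4 Semiparametric odds ratio methods

With an unrestricted intercept, (1) is a semiparametric odds ratio model (Chen, 2007). For a scalar response, Ning, Zhao and Liu (2017) remove the baseline in high dimensions by pairwise conditioning. Profiling the baseline instead gives the criterion of inverse optimal transport (Dupuy and Galichon, 2014), whose support recovery under an $\ell_1$ penalty is studied by Andrade, Peyré and Poon (2024). That a baseline can be eliminated is thus known. We show that the profiled MR estimator loses only a constant factor relative to knowing it, uniformly in the size of the table.

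## 2 Penalized likelihood for bivariate categorical response regression

Given observations $(x_i,Y_i)$, $i\in[n]$, let
$$
\mathcal G(a,\beta)=\frac1n\sum_{i=1}^n\Big[\log\sum_y e^{a(y)+x_i^\top\beta(y)}-a(Y_i)-x_i^\top\beta(Y_i)\Big],
$$
$$
\Omega(\beta)=\gamma\sum_{m=1}^p\|\beta_m\|_2+\lambda\sum_{m=1}^p\|D^\top\beta_m\|_2 .
$$
The estimator proposed by MR leaves the intercept unpenalized. We write it in profile form:
$$
\hat\beta\in\arg\min_\beta\Big\{\inf_a\mathcal G(a,\beta)+\Omega(\beta)\Big\}. \tag{4}
$$
If a cell is empty, the infimum over $a$ is not attained. The profile criterion is still finite, convex and nonnegative, so $\hat\beta$ exists whenever $\gamma>0$.

The theory in MR concerns a second version,
$$
\hat\beta\in\arg\min_\beta\{\mathcal G(0,\beta)+\Omega(\beta)\}. \tag{5}
$$
For (5) we always assume $a^\dagger=0$. An intercept then enters as a constant predictor and is penalized like the others.

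Our results hold for every minimizer of (4) or (5). All minimizers are centered, because centering a row that does not sum to zero reduces its norm and changes no other term.

## 3 Statistical properties

Fix $B\ge1$. The quantities $n,p,J,K$ may vary freely. We make the following assumptions.

* **A1.** The pairs $(x_i,Y_i)$ are independent copies of $(x,Y)$, which follows (1).
* **A2.** For every unit vector $u$, $E\exp\{(x^\top u)^2/B^2\}\le2$ and $\operatorname{Var}(x^\top u)\ge B^{-2}$. For (5), the last requirement is weakened to $E(x^\top u)^2\ge B^{-2}$.
* **A3.** For every $y$, $|a^\dagger(y)|\le B$ and $\|\beta^\dagger(y)\|_2\le B$.

For $1\le s\le p$ and $0\le s_L\le s$, let $\Theta(s,s_L)$ be the set of centered matrices $\beta$ with $\max_y\|\beta(y)\|_2\le B$, at most $s$ nonzero rows, and at most $s_L$ rows for which $D^\top\beta_m\ne0$.

Our basic loss is
$$
H(\Delta)=\frac1q\sum_y h\{\|\Delta(y)\|_2\},\qquad h(z)=\frac{z^2}{1+|z|}.
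$$
It is at most $\|\Delta\|_F^2/q$, and is of the same order when the columns of $\Delta$ are bounded. For (5) we also use $\mathcal K(\beta)$, the Kullback–Leibler divergence of the distribution fitted by $\beta$ from $\pi(\cdot\mid x_i)$, averaged over $i$; see (18).

Our main result depends on Condition 1, stated after it.

**Theorem 1.** *Suppose A1–A3 hold and fix $\alpha\in(0,1)$. There is a constant $C$, depending only on $(B,\alpha)$, with the following property. Let $t$ be either $\log(ep)$ or $\log\{ep\min(1,q\omega/s)\}$, put $N=s_L\omega+s(d+t)$, and take*
$$
\gamma=\Lambda\sqrt{\frac{d+t}{nq}},\qquad \lambda=\Lambda\sqrt{\frac{\omega+t}{nq^2}},\qquad \Lambda\ge C. \tag{6}
$$
*If Condition 1 holds, then for each $\bar\beta\in\Theta(s,s_L)$, the estimator (4) or (5) satisfies*
$$
H(\hat\beta-\beta^\dagger)\le C\Big\{\frac{\|\bar\beta-\beta^\dagger\|_F^2}{q}+\Lambda^2\frac Nn\Big\} \tag{7}
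$$
*with probability at least $1-\alpha$. For (5), the same bound holds for $\mathcal K(\hat\beta)$.*

**Condition 1.** *The sample size satisfies $n\ge CN$ and $n\ge\log^4(ep)$.*

The matrix $\beta^\dagger$ need not be sparse. With the first choice of $t$, the tuning parameters do not involve $s$ or $s_L$, so (7) can be optimized over all $\bar\beta$ allowed by Condition 1. The second choice uses $s$ and gives $N_*\le N\le4N_*$.

For (4), the intercept appears in neither the bound nor Condition 1. For example, let $J=K$, and suppose the responses are dependent but no predictor changes their odds ratios. Then $n\gtrsim s(J+\log p)+\log^4(ep)$ suffices, although almost all of the $J^2$ cells may be empty.

**Corollary 1.** *In Theorem 1, suppose $\beta^\dagger\in\Theta(s,s_L)$ and use the second choice of $t$. Let $\check\beta$ be obtained by projecting each column of $\hat\beta$ onto the Euclidean ball of radius $B$. With probability at least $1-\alpha$,*
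$$
\|\check\beta-\beta^\dagger\|_F^2\le C'\,\frac{qN_*}{n}, \tag{8}
$$
*where $C'$ depends only on $(B,\alpha,\Lambda)$. The same bound holds for $\hat\beta$ itself if $n\ge qN_*$, or if $s_L=0$ and $n\ge N_*^2$.*

These rates cannot be improved, even if the intercept is known.

**Theorem 2.** *Suppose A1 and A2 hold and $a^\dagger=0$. There is $c>0$, depending only on $B$, such that every estimator $\tilde\beta$ satisfies*
$$
\sup_{\beta^\dagger\in\Theta(s,s_L)}P\big\{H(\tilde\beta-\beta^\dagger)\ge c\min(1,N_*/n)\big\}\ge1/7 .
$$
*The same holds with $\|\tilde\beta-\beta^\dagger\|_F^2/q$ in place of $H(\tilde\beta-\beta^\dagger)$.*

Thus $n\gtrsim N_*$ is necessary for small error. Uniform consistency in Frobenius norm requires $n\gg qN_*$, and in that regime Corollary 1 needs no truncation. We have not determined whether truncation is needed in the remaining cases, or whether the requirement $n\ge\log^4(ep)$ can be removed.

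We now return to the fixed designs of MR and drop A1–A3. Let $S=\{m:\beta_m^\dagger\ne0\}$ and $S_L=\{m:D^\top\beta^\dagger_m\ne0\}$ have sizes $s\ge1$ and $s_L$. Put
$$
\Omega_{\rm in}(\Delta)=\gamma\sum_{m\in S}\|\Delta_m\|_2+\lambda\sum_{m\in S_L}\|D^\top\Delta_m\|_2,
\qquad
\kappa_0=\inf_\Delta\frac{\sum_i\operatorname{Var}\{x_i^\top\Delta(Y_i)\}}{n\|\Delta\|_F^2},
$$
where the infimum is over nonzero centered $\Delta$ with $\Omega(\Delta)\le4\Omega_{\rm in}(\Delta)$. The restricted eigenvalue $\kappa(\mathcal S,\phi)$ of MR is the infimum of the same ratio over a different cone. We read their cone as restricted to centered matrices, since the ratio vanishes on matrices with constant rows.

**Remark 1.** *Suppose $\sum_ix_{im}^2\le n$ for all $m$. Then $\kappa(\mathcal S,\phi)\le1/q$ for every $\phi$. Moreover, $\kappa_0\ge\kappa(\mathcal S,\phi)$ for some $\phi$, so the restricted eigenvalue assumption of MR implies $\kappa_0>0$.*

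Let $t_0=\log(2p/\alpha)$, $x_{\max}=\max_{i,m}|x_{im}|$ and $v_*=\max_{m,y}(q/n)\sum_ix_{im}^2\pi(y\mid x_i)$. Define
$$
\nu(r)=\min\Big\{(1+\sqrt{2t_0})\sqrt{\frac rn},\ \ 2\sqrt{\frac rn}+\sqrt{\frac{2v_*t_0}{n}}+\frac{8x_{\max}t_0\sqrt r}{n}\Big\}.
$$

**Theorem 3.** *Suppose the $x_i$ are fixed, $\sum_ix_{im}^2\le n$ for all $m$, the $Y_i$ are independent and follow (1) with $a^\dagger=0$, and $\kappa_0>0$. If $\gamma\ge2\nu(d)/\sqrt q$, $\lambda\ge2\nu(\omega)/q$, and Condition 2 holds, then with probability at least $1-\alpha$ the estimator (5) satisfies*
$$
\|\hat\beta-\beta^\dagger\|_F\le\Phi:=6(\gamma\sqrt s+\lambda\sqrt{qs_L})/\kappa_0 .
$$

**Condition 2.** *We have $\tau\Phi\le1$, where $\tau=\min[\max_i\|x_i\|_2,\ 4x_{\max}\{\sqrt s+(\lambda/\gamma)\sqrt{qs_L}\}]$.*

With the smallest permitted tuning parameters, $\Phi\lesssim\kappa_0^{-1}\{(s_L+sd/q)t_0/n\}^{1/2}$. Apart from the change of cone, the factor $s(q+t_0)$ in the square of (3) thus becomes $(s_L+sd/q)t_0$ under the assumptions of MR. Condition 2 also permits $p\gg n$. If $v_*\lesssim1$, $\kappa_0\asymp1/q$ and $n\ge x_{\max}^2t_0^2$, then $\Phi^2\lesssim q\{s_L\omega+s(d+t_0)\}/n$.

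## 4 Generalization to more than two categorical responses

Let there be $G\ge2$ responses with $K_1,\dots,K_G\ge2$ categories. Put $\mathcal Y=\prod_g[K_g]$, $q=\prod_gK_g$ and $d=\sum_g(K_g-1)$. As in MR, $D$ has a column for each $2\times2$ subtable formed by varying two responses and fixing the rest.

Let $C_g$ be the projection that subtracts the mean over coordinate $g$. Summing the outer products of the contrasts gives $DD^\top=\sum_{g<g'}K_gK_{g'}C_gC_{g'}$. Define
$$
\chi=\sum_{g<g'}K_gK_{g'},\qquad A=DD^\top/\chi,\qquad \omega=\operatorname{tr}\{(A^+)^2\},
$$
where $A^+$ is the pseudoinverse. For $G=2$, $A$ is a projection of rank $(J-1)(K-1)$, so this agrees with our earlier notation.

**Theorem 4.** *With these definitions and $\lambda=\Lambda\{(\omega+t)/(nq\chi)\}^{1/2}$, Theorem 1 and Corollary 1 hold for every $G$. Theorem 2 holds with $\min(1,N_*/n)$ replaced by $\min[1/G,\{s_Lq+sd+s\log(ep/s)\}/n]$. No constant depends on $G$ or the $K_g$.*

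**Remark 2.** *If $\varrho=\max_gK_g/\min_gK_g$, then $\omega\le1440\varrho^4q$.*

The upper and lower bounds therefore match for $n\gtrsim GN_*+\log^4(ep)$, provided that $s_L=0$ or $\varrho$ is bounded. For $G$ binary responses whose odds ratios do not depend on $x$, the estimator (4) needs only $n\gtrsim s(G+\log p)+\log^4(ep)$. The $2^G-1$ intercept parameters are restricted only by A3. By comparison, Corollary 2 of MR requires $n\gtrsim8^G$.

---

# Supplementary Material

Except in the proof of Theorem 3, we allow any $G\ge2$, so Theorem 4 is proved along the way. The letters $c,C$ denote positive constants that depend at most on $(B,\alpha)$ and may change from line to line.

## A Proof of Theorem 1

### A.1 Main proof

The combination of contraction and convex localization follows van de Geer (2008). Quadratic-to-linear lower bounds for logistic losses appear in Bach (2010). Allowing a few scores to exceed the tuning level, in order to obtain $\log(ep/s)$, is in the spirit of Bellec, Lecué and Tsybakov (2018).

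Let $\mathbb A$ denote the average over $y\in\mathcal Y$. For rows, put $\langle f,g\rangle=\mathbb A(fg)$ and $\|f\|^2=\langle f,f\rangle$. For matrices, sum over rows, so that $\|M\|^2=\|M\|_F^2/q$. Put $\|M\|_{\rm col}=\max_y\|M(y)\|_2$. For $I\subseteq[p]$, let $M_I$ be $M$ with the rows outside $I$ set to zero.

Let $A_1$ be the identity and $A_2=A$, both acting on each row, and put $\|f\|_{(\ell)}^2=\langle f,A_\ell f\rangle$. The matrix $A$ is a convex combination of the orthogonal projections $C_gC_{g'}$, whose absolute row sums are at most 4. Hence
$$
\|A_\ell f\|\le\|f\|_{(\ell)}\le\|f\|,\qquad \|A_\ell M\|_{\rm col}\le4\|M\|_{\rm col}. \tag{9}
$$
Set $r_1=d+t$, $r_2=\omega+t$, $\nu_\ell=\sqrt{r_\ell/n}$ and $\lambda_\ell=\Lambda\nu_\ell$. Then
$$
\Omega(\beta)=\sum_{\ell=1}^2\lambda_\ell\sum_m\|\beta_m\|_{(\ell)}.
$$
Let $\epsilon^2=N/n$, $b=\|\bar\beta-\beta^\dagger\|$ and $S_\ell=\{m:\|\bar\beta_m\|_{(\ell)}>0\}$. Note that $|S_\ell|\nu_\ell^2\le\epsilon^2$, $1/n\le\epsilon^2\le1$ and $1\le t\le n^{1/4}$.

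The function $h$ is even, convex and 1-Lipschitz, and
$$
h(z_1z_2)\ge h(z_1)h(z_2),\qquad h(z_1+z_2)\le2h(z_1)+2h(z_2),\qquad \min(z^2,|z|)\le2h(z). \tag{10}
$$
The function $\psi(z)=e^z-1-z$ satisfies $z^2/(2+|z|)\le\psi(z)\le z^2e^{|z|}$. Consequently,
$$
\psi(z_1)+\psi(z_2)\ge h(z_1-z_2)/4. \tag{11}
$$

For $R\ge\epsilon^2$, define
$$
\Gamma(\Delta)=\sum_\ell\lambda_\ell\sum_m\big(\|\bar\beta_m+\Delta_m\|_{(\ell)}-\|\bar\beta_m\|_{(\ell)}\big)_+,
$$
$$
\mathcal B_R=\{\Delta\text{ centered}:H(\Delta)+\Gamma(\Delta)\le R\},\qquad \mathcal E_R=\epsilon(\sqrt R+R)+R/\Lambda .
$$
We use three lemmas, proved in Section A.2. Their constants do not depend on $R$ or $\Lambda$. The first controls the penalty.

**Lemma 1.** *For $\Delta\in\mathcal B_R$, $\ \Omega(\bar\beta)-\Omega(\bar\beta+\Delta)\le-\Gamma(\Delta)+C\Lambda\epsilon\sqrt R$.*

Call a random pair $(\varphi,Z)\in\mathbb R^p\times\mathcal Y$ *regular* if, for all cells $y$ and unit vectors $u$,
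$$
P(Z=y)\le C/q,\qquad E\{(\varphi^\top u)^4\mid Z\}\le C,\qquad E\|\varphi\|_\infty^{10}\le C\log^5(ep).
$$

**Lemma 2.** *Let $(\varphi_j,Z_j)$, $j\le n'$, be independent copies of a regular pair, where $n/8\le n'\le n$. Let $\sigma_j$ be independent uniform signs, independent of these pairs. Then*
$$
E\sup_{\Delta\in\mathcal B_R}\Big|\frac1{n'}\sum_j\sigma_j\varphi_j^\top\Delta(Z_j)\Big|\le C\mathcal E_R .
$$

Lemma 2 leads to a lower bound for the loss. Write $\mathcal L(\beta)=\inf_a\mathcal G(a,\beta)$ for (4), and $\mathcal L(\beta)=\mathcal G(0,\beta)$ for (5).

**Lemma 3.** *There is a random variable $Q\ge0$ with $EQ\le C(\mathcal E_R+b^2)$ such that, outside an event of probability at most $C/n$,*
$$
\mathcal L(\bar\beta+\Delta)-\mathcal L(\bar\beta)\ge cH(\Delta)-Q\qquad\text{for all }\Delta\in\mathcal B_R .
$$
*For (5), this also holds with $\mathcal K(\bar\beta+\Delta)$ in place of $cH(\Delta)$.*

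**Proof of Theorem 1.** Fix $R=C_0(b^2+\Lambda^2\epsilon^2)$, with $C_0\ge1$ to be chosen. By Condition 1 and Markov's inequality, with probability at least $1-\alpha$ the conclusion of Lemma 3 holds and $Q\le C(\mathcal E_R+b^2)$. We work on this event.

Suppose that $\hat\beta-\bar\beta\notin\mathcal B_R$. By continuity, some $\Delta$ on the segment from $0$ to $\hat\beta-\bar\beta$ has $H(\Delta)+\Gamma(\Delta)=R$. By convexity, the objective at $\bar\beta+\Delta$ is no larger than at $\bar\beta$. Lemmas 1 and 3 then give $cH(\Delta)+\Gamma(\Delta)\le Q+C\Lambda\epsilon\sqrt R$, so
$$
R\le C\big(\Lambda\epsilon\sqrt R+\epsilon R+R/\Lambda+b^2\big)\le C\big(2C_0^{-1/2}+\epsilon+1/\Lambda\big)R .
$$
This is impossible once $C_0$, $\Lambda$ and $n/N$ exceed a sufficiently large constant. Hence $\hat\beta-\bar\beta\in\mathcal B_R$.

By (10), $H(\hat\beta-\beta^\dagger)\le2R+2b^2$, which proves (7). For (5), the same two lemmas at $\Delta=\hat\beta-\bar\beta$ give $\mathcal K(\hat\beta)\le Q+C\Lambda\epsilon\sqrt R\le CR$. ∎

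### A.2 Proofs of results in Section A.1

We first record two properties of $\Delta\in\mathcal B_R$. Splitting the cells according to whether $\|\Delta(y)\|_2\le1$, and using (10), gives for every matrix $M$
$$
|\langle M,\Delta\rangle|\le\|M\|\sqrt{2R}+2\|M\|_{\rm col}R,\qquad \mathbb A\|\Delta(y)\|_2\le\sqrt{2R}+2R. \tag{12}
$$
Next,
$$
\|\Delta_m\|_{(\ell)}\le2\|\bar\beta_m\|_{(\ell)}+\big(\|\bar\beta_m+\Delta_m\|_{(\ell)}-\|\bar\beta_m\|_{(\ell)}\big)_+ .
$$
Since $\|\bar\beta\|\le B$, it follows that for any numbers $w_m\ge0$,
$$
\sum_mw_m\|\Delta_m\|_{(\ell)}\le2B\Big(\sum_{m\in S_\ell}w_m^2\Big)^{1/2}+\frac R{\lambda_\ell}\max_mw_m. \tag{13}
$$

**Proof of Lemma 1.** The seminorms that do not decrease contribute exactly $-\Gamma(\Delta)$. Fix $\ell$, and let $I\subseteq S_\ell$ index the rows whose $\ell$th seminorm decreases.

Put $\bar w=\Lambda\epsilon/\sqrt R$ and $w_m=\min(\lambda_\ell/\|\bar\beta_m\|_{(\ell)},\bar w)$ for $m\in I$. By the Cauchy–Schwarz inequality,
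$$
\lambda_\ell\|\bar\beta_m+\Delta_m\|_{(\ell)}\ge w_m\langle A_\ell\bar\beta_m,\bar\beta_m+\Delta_m\rangle .
$$
Either value of $w_m$ satisfies $\lambda_\ell\|\bar\beta_m\|_{(\ell)}-w_m\|\bar\beta_m\|^2_{(\ell)}\le\lambda_\ell^2/(4\bar w)$. The rows in $I$ therefore contribute at most
$$
\Lambda^2\epsilon^2/(4\bar w)-\langle M,\Delta\rangle,
$$
where $M_m=w_mA_\ell\bar\beta_m$ for $m\in I$ and $M_m=0$ otherwise. By (9), $\|M\|\le\lambda_\ell|S_\ell|^{1/2}\le\Lambda\epsilon$ and $\|M\|_{\rm col}\le4B\bar w$. Apply (12) and sum over $\ell$. ∎

The next lemma divides the noise between the two penalties. For $G=2$ it is the usual ANOVA decomposition.

**Lemma 4.** *There are symmetric matrices $T_1,T_2$ with the following properties. Let $\xi^\ell_y$ be $q$ times column $y$ of $T_\ell$. Then every centered $f$ satisfies $f(y)=\sum_\ell\langle\xi_y^\ell,A_\ell f\rangle$, and*
$$
\|\xi_y^\ell\|^2=\operatorname{tr}T_\ell^2\le r_\ell,\qquad \max_{\tilde y}|\xi_y^\ell(\tilde y)|\le r_\ell,\qquad \|T_\ell\|_{\rm op}^2\le r_\ell/t .
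$$
*For $G=2$, $T_1$ and $T_2$ are projections of ranks $d$ and $\omega$.*

**Proof of Lemma 4.** Let $\vartheta=\min(1,\sqrt{t/\omega})$. Let $T_1$ project onto the span of the centered eigenvectors of $A$ with eigenvalue below $\vartheta$, and let $T_2=A^+-A^+T_1$. Then $f=T_1f+T_2Af$ for centered $f$, which is the stated representation.

The centered null space of $A$ consists of sums of main effects and has dimension $d$. By the definition of $\omega$, at most $\vartheta^2\omega\le t$ eigenvalues lie in $(0,\vartheta)$. Hence $\operatorname{tr}T_1^2\le r_1$. Also $\operatorname{tr}T_2^2\le\omega$, $\|T_1\|_{\rm op}\le1$ and $\|T_2\|^2_{\rm op}\le\vartheta^{-2}\le r_2/t$.

Both matrices commute with relabelings of the categories of each response. These act transitively on $\mathcal Y$, so $T_\ell$ and $T_\ell^2$ have constant diagonals. This gives $\|\xi^\ell_y\|^2=\operatorname{tr}T_\ell^2$. Each $T_\ell$ is positive semidefinite with nonzero eigenvalues at least one, so $|\xi^\ell_y(\tilde y)|\le\operatorname{tr}T_\ell\le\operatorname{tr}T_\ell^2$. The last claim holds because $A$ is a projection when $G=2$. ∎

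We use the following consequence of Talagrand's inequality (Klein and Rio, 2005, Theorem 1.1). Let $W$ be a sum of independent mean-zero vectors in a Euclidean space, each of norm at most $b_0$. If $\operatorname{Var}\langle W,f\rangle\le\varsigma^2$ for all unit $f$, then
$$
P\big(\|W\|>2E\|W\|+\varsigma\sqrt{2z}+4b_0z\big)\le e^{-z},\qquad z>0. \tag{14}
$$

**Proof of Lemma 2.** *Step 1: truncation.* By Lemma 4 and (13), for $\Delta\in\mathcal B_R$,
$$
\|\Delta(y)\|_1\le\sqrt n\sum_\ell\sum_m\nu_\ell\|\Delta_m\|_{(\ell)}\le C\sqrt n\,(\epsilon+R/\Lambda).
$$
Moreover,
$$
E\big[\|\varphi\|_\infty1\{\|\varphi\|_\infty>n^{1/4}\}\big]\le Cn^{-9/4}\log^5(ep)\le C/n .
$$
The terms with $\|\varphi_j\|_\infty>n^{1/4}$ thus contribute at most $Cn^{-1/2}(\epsilon+R/\Lambda)\le C\mathcal E_R$. We replace those $\varphi_j$ by zero, which preserves regularity.

*Step 2: moments and tails.* By Lemma 4 the process equals $\sum_\ell\langle W^\ell,A_\ell\Delta\rangle$, where
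$$
W_m^\ell=\frac1{n'}\sum_j\sigma_j\varphi_{jm}\xi^\ell_{Z_j}.
$$
Fix $\ell$ and omit the superscript. Regularity and Lemma 4 give $EW_m(y)^2\le C\nu_\ell^2$ for each $y$, and hence $E\|W_m\|^2\le C\nu_\ell^2$. For unit $f$,
$$
\operatorname{Var}\langle W_m,f\rangle=\frac1{n'}E\{\varphi_m^2(T_\ell f)(Z)^2\}\le C\nu_\ell^2/t .
$$
Each summand has norm at most $Cn^{-1/4}\nu_\ell\le C\nu_\ell/t$. By (14), there is a constant $C_1$ such that
$$
P(\|W_m\|>C_1\nu_\ell z)\le e^{-zt},\qquad z\ge1. \tag{15}
$$
Also $EW_m(y)^4\le C\nu_\ell^4+Cr_\ell^3/n^3$. If $S_\ell$ is nonempty then $r_\ell\le n$, so in all cases
$$
E\|W_{S_\ell}(y)\|_2^4\le C|S_\ell|^2\nu_\ell^4\le C\epsilon^4. \tag{16}
$$

*Step 3: exceptional rows.* If $t=\log(ep)$, put $O=\emptyset$. Otherwise $t=\log(epq\omega/s)$, and we put $O=\{m:\|W_m\|>C_1\nu_\ell\}$. In both cases
$$
E\max_{m\notin O}\|W_m\|\le C\nu_\ell,\qquad E\|W_O\|_F^2\le C\epsilon^2 .
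$$
In the first case this follows from (15) and a union bound. In the second, integrating (15) gives
$$
E\|W_O\|_F^2\le Cqp\nu_\ell^2e^{-t}\le Cs\nu_\ell^2/\omega\le Cs\nu_1^2,
$$
because $r_\ell\le\omega r_1$. The Frobenius norm dominates both $\|\cdot\|$ and $\|\cdot\|_{\rm col}$. By (9) and (12), $W_O$ contributes at most $C\epsilon(\sqrt R+R)$ to the expected supremum.

*Step 4: exceptional cells.* Write $W-W_O=M+\zeta$, where
$$
M(y)=W_{S_\ell\setminus O}(y)\,1\{\|W_{S_\ell}(y)\|_2\le\epsilon/\sqrt R\}.
$$
We have $E\|M\|\le C\epsilon$ and $\|M\|_{\rm col}\le\epsilon/\sqrt R$. By (9) and (12), $M$ contributes at most $C\epsilon\sqrt R$.

For the remainder, $\|\zeta_m\|\le\|W_m\|1(m\notin O)$, and (16) gives
$$
E\|\zeta_{S_\ell}\|^2\le\frac R{\epsilon^2}\,\mathbb AE\|W_{S_\ell}(y)\|_2^4\le C\epsilon^2R .
$$
Applying (13) with $w_m=\|\zeta_m\|$ shows that $\zeta$ contributes at most $C\epsilon\sqrt R+CR/\Lambda$. Summing the contributions proves the lemma. ∎

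**Proof of Lemma 3.** *Step 1: density ratios.* Since $\beta^\dagger$ is centered, Jensen's inequality and A3 give
$$
q\pi(y\mid x)\le e^{2B}e^{x^\top\beta^\dagger(y)},\qquad \{q\pi(y\mid x)\}^{-1}\le e^{2B}\,\mathbb A_{\tilde y}\,e^{x^\top\{\beta^\dagger(\tilde y)-\beta^\dagger(y)\}} .
$$
By A2, both have bounded moments of each fixed order, uniformly in $y$. Therefore $\mu(y)=P(Y=y)$ lies in $[c/q,C/q]$. Put $\rho(x,y)=\pi(y\mid x)/\mu(y)$. Then
$$
E\rho(x,y)=1,\qquad \sum_y\mu(y)\rho(x,y)=1,
$$
and $\rho(\cdot,y)$ is the density of $x$ given $Y=y$ with respect to its marginal law.

By the Cauchy–Schwarz inequality, the variables
$$
\rho(x_i,y),\qquad 1/\rho(x_i,y),\qquad e^{|x_i^\top u|},\qquad \|x_i\|_\infty/\sqrt{\log(ep)} \tag{17}
$$
have bounded moments of each fixed order conditionally on $Y_1,\dots,Y_n$, uniformly over cells $y$ and unit vectors $u$. Together with Hölder's inequality, this shows that all pairs to which we apply Lemma 2 below are regular.

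Steps 2–5 treat the estimator (4).

*Step 2: the profile likelihood.* Write $\rho_{ij}=\rho(x_i,Y_j)$, let $\mathbb M$ denote the average over $(i,j)\in[n]^2$, and let $\hat\mu$ be the empirical distribution of the responses. The infimum defining $\mathcal L$ sends $a(y)$ to $-\infty$ on empty cells. On the other cells, write
$$
e^{a(y)}=e^{a^\dagger(y)+u(y)}\hat\mu(y)/\mu(y).
$$
We use the multinomial-Poisson transformation (Baker, 1994), in the form $\log z=\min_v(v+ze^{-v})-1$. Up to a term free of $\beta$, it gives $\mathcal L(\beta)=\inf_{u,v}F(\eta)$, where
$$
F(\eta)=\mathbb M(\rho e^\eta)-\frac1n\sum_i\eta_{ii},\qquad \eta_{ij}=x_i^\top(\beta-\beta^\dagger)(Y_j)+u(Y_j)-v_i .
$$
Put $\bar\eta_{ij}=x_i^\top(\bar\beta-\beta^\dagger)(Y_j)$ and $\theta_{ij}=x_i^\top\Delta(Y_j)+u(Y_j)-v_i$. Then
$$
\mathcal L(\bar\beta+\Delta)-\mathcal L(\bar\beta)\ge\inf_{u,v}\{F(\bar\eta+\theta)-F(\bar\eta)\}.
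$$
We bound the right side by quantities that do not involve $(u,v)$.

*Step 3: the linear term.* With dots denoting averages over an index, let $\delta_{ij}=\rho_{i\cdot}+\rho_{\cdot j}-\rho_{\cdot\cdot}-1$. Every row and column of $\rho-\delta$ has average one. Therefore $u$ and $v$ cancel from $\mathbb M\{(\rho-\delta)\theta\}-n^{-1}\sum_i\theta_{ii}$, which equals
$$
V(\Delta)=\mathbb M\{(\rho_{ij}-\delta_{ij})x_i^\top\Delta(Y_j)\}-\frac1n\sum_jx_j^\top\Delta(Y_j).
$$
It follows that
$$
F(\bar\eta+\theta)-F(\bar\eta)=\mathbb M[\rho\{\psi(\bar\eta+\theta)-\psi(\bar\eta)\}]+\mathbb M(\delta\theta)+V(\Delta).
$$

Given $x_i$, the variables $\rho_{ij}-1$, $j\ne i$, are independent with mean zero. The same holds for $\rho_{ij}-1$, $i\ne j$, given $Y_j$. The Marcinkiewicz–Zygmund inequality and (17) show that $\rho_{i\cdot}-1$ and $\rho_{\cdot j}-1$ have $L^{12}$ norms at most $C/\sqrt n$; the diagonal terms add only $C/n$. The same bound follows for $\rho_{\cdot\cdot}-1$ and $\delta_{ij}$.

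Hence $E(\delta_{ij}/\rho_{ij})^6\le Cn^{-3}$. By a union bound, outside an event of probability $C/n$ we have $|\delta_{ij}|\le\rho_{ij}/16$ for all $i,j$. Considering $|\theta_{ij}|\ge1$ and $|\theta_{ij}|<1$ separately, we then obtain
$$
|\delta_{ij}\theta_{ij}|\le\rho_{ij}h(\theta_{ij})/8+4\delta_{ij}^2/\rho_{ij}.
$$
Together with (11), this gives
$$
F(\bar\eta+\theta)-F(\bar\eta)\ge\tfrac18\mathbb M\{\rho h(\theta)\}-|V(\Delta)|-Q_0,
$$
where $Q_0=2\mathbb M\{\rho\psi(\bar\eta)\}+4\mathbb M(\delta^2/\rho)$. By (17) and $\|\bar\beta-\beta^\dagger\|_{\rm col}\le2B$, we have $EQ_0\le C(b^2+1/n)$.

*Step 4: curvature.* We eliminate $(u,v)$ by double differencing, as in the tetrad arguments of Graham (2017):
$$
\theta_{ij}-\theta_{il}-\theta_{kj}+\theta_{kl}=(x_i-x_k)^\top\{\Delta(Y_j)-\Delta(Y_l)\}.
$$
Let $w_{ijkl}=\min(1,\rho_{ij},\rho_{il},\rho_{kj},\rho_{kl})$. Let $U(\Delta)$ be the average, over distinct $i,j,k,l$, of
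$$
w_{ijkl}\,h\big[(x_i-x_k)^\top\{\Delta(Y_j)-\Delta(Y_l)\}\big].
$$
By (10), $U(\Delta)\le\frac{16n}{n-1}\mathbb M\{\rho h(\theta)\}\le32\,\mathbb M\{\rho h(\theta)\}$.

Condition on $Y_j,Y_l$ and fix a unit vector $z$. By A2 and the Paley–Zygmund inequality, $|(x_i-x_k)^\top z|\ge c_1$ with probability at least $2c_2$. By (17) and Markov's inequality, $w_{ijkl}\ge c_3$ with probability at least $1-c_2$. Here $c_1,c_2,c_3>0$ depend only on $B$. Using the first inequality in (10), then $\mu\ge c/q$, and finally Jensen's inequality for the centered matrix $\Delta$, we obtain
$$
EU(\Delta)\ge c\,\mathbb A_y\mathbb A_{\tilde y}\,h\{\|\Delta(y)-\Delta(\tilde y)\|_2\}\ge cH(\Delta).
$$

*Step 5: uniform deviations.* A U-statistic of order at most four is an average, over permutations of the sample, of means of $n'=\lfloor n/4\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality and symmetrization, its expected uniform deviation is at most twice the corresponding Rademacher average.

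The contraction inequality removes 1-Lipschitz functions vanishing at zero from a Rademacher average, at the cost of a factor two (Ledoux and Talagrand, 1991, Theorem 4.12). Apply it to $z\mapsto w_{ijkl}h(z)$. Then apply Lemma 2 to the pairs $(x_i-x_k,Y_j)$ and $(x_i-x_k,Y_l)$. This gives
$$
E\sup_{\mathcal B_R}|U-EU|\le C\mathcal E_R .
$$

Next, write
$$
V(\Delta)=n^{-4}\sum_{i,j,k,l}\varphi_{ijkl}^\top\Delta(Y_j),\qquad \varphi_{ijkl}=(\rho_{ij}-\rho_{il}-\rho_{kj}+\rho_{kl}+1)x_i-x_j .
$$
Grouping terms by their pattern of equal indices expresses $V$ as a convex combination of U-statistics. By Lemma 2, each has expected uniform deviation at most $C\mathcal E_R$.

For distinct indices, Step 1 gives $E(\rho_{ij}x_i\mid Y_j)=E(x_j\mid Y_j)$. Each of $\rho_{il}x_i$, $\rho_{kj}x_i$ and $\rho_{kl}x_i$ has conditional mean $Ex$. Hence $E(\varphi_{ijkl}\mid Y_j)=0$. The remaining patterns have total weight at most $6/n$, and their means are at most $C\mathbb A\|\Delta(y)\|_2$ in absolute value. By (12),
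$$
E\sup_{\mathcal B_R}|V|\le C\mathcal E_R .
$$
Steps 2–5 prove the lemma for (4), with $Q=Q_0+\sup_{\mathcal B_R}|V|+\sup_{\mathcal B_R}|U-EU|$.

*Step 6: the estimator (5).* Direct calculation gives
$$
\mathcal K(\beta)=\frac1n\sum_i\min_{v}\sum_y\pi(y\mid x_i)\,\psi\{x_i^\top(\beta-\beta^\dagger)(y)-v\} \tag{18}
$$
and
$$
\mathcal L(\bar\beta+\Delta)-\mathcal L(\bar\beta)=\mathcal K(\bar\beta+\Delta)-\mathcal K(\bar\beta)-V_0(\Delta), \tag{19}
$$
where $V_0(\Delta)=n^{-1}\sum_ix_i^\top[\Delta(Y_i)-E\{\Delta(Y_i)\mid x_i\}]$. Taking $v=0$ in (18) and using (17) gives $E\mathcal K(\bar\beta)\le Cb^2$.

Let $Y_i^*$ be a conditionally independent copy of $Y_i$ given $x_i$, and put
$$
U_0(\Delta)=\frac1n\sum_iE\big(h[x_i^\top\{\Delta(Y_i)-\Delta(Y_i^*)\}]\,\big|\,x_i\big).
$$
By (10), (11) and (18), $\mathcal K(\bar\beta+\Delta)+\mathcal K(\bar\beta)\ge U_0(\Delta)/16$. The argument of Step 4, with $x$ in place of $x_i-x_k$ and weight $q^2\pi(y\mid x)\pi(\tilde y\mid x)$, gives $EU_0(\Delta)\ge cH(\Delta)$.

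Jensen's inequality moves the conditional expectations in $U_0$ and $V_0$ outside the suprema. Symmetrization, contraction and Lemma 2 for the pair $(x,Y)$ then give
$$
E\sup_{\mathcal B_R}|U_0-EU_0|+E\sup_{\mathcal B_R}|V_0|\le C\mathcal E_R .
$$
Both claims follow from (19), with $Q=2\mathcal K(\bar\beta)+\sup_{\mathcal B_R}|V_0|+\sup_{\mathcal B_R}|U_0-EU_0|$. ∎

## B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We use two standard results from Massart (2007).

* *Packing (Lemmas 4.7 and 4.10).* For $1\le k\le k_0$, there is a set $\mathcal V\subseteq\{0,1\}^{k_0}$ containing zero, whose elements have at most $k$ ones and pairwise Hamming distances at least $ck$, with $\log|\mathcal V|\ge ck\log(ek_0/k)$.
* *Birgé's lemma (Corollary 2.18).* If ${\rm KL}(P_z,P_0)\le\frac12\log|\mathcal V|$ for all $z\in\mathcal V$, then any disjoint events $F_z$ satisfy $\min_zP_z(F_z)\le2e/(2e+1)<6/7$.

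Put $f_{gl}(y)=1(y_g=2l-1)-1(y_g=2l)$ for $l\le\lfloor K_g/2\rfloor$. Consider three families of matrices, each matrix having one nonzero row.

1. Row $m\le s$ equals some $f_{gl}$. Take $k=k_0=s\sum_g\lfloor K_g/2\rfloor$.
2. Row $m\le s_L$ is the difference of the indicators of one of $\lfloor q/2\rfloor$ fixed disjoint pairs of cells. Take $k=k_0=s_L\lfloor q/2\rfloor$. Omit this family if $s_L=0$.
3. Row $m\le p$ equals $\sum_lf_{1l}$. Take $k=s$ and $k_0=p$.

Choose the family with the largest $k\log(ek_0/k)$, so that
$$
\log|\mathcal V|\ge c\{s_Lq+sd+s\log(ep/s)\}.
$$
Normalize its members to obtain matrices $M^1,\dots,M^{k_0}$ that are orthonormal for $\langle\cdot,\cdot\rangle$. For $z\in\mathcal V$, put $\beta^z=\varepsilon k^{-1/2}\sum_jz_jM^j$.

Since $\lfloor j/2\rfloor\ge j/3$ for $j\ge2$, each family gives $\|\beta^z\|_{\rm col}\le\varepsilon\sqrt{3G/2}$. For the first family this uses $\sum_g\sqrt{K_g}\le(G\sum_gK_g)^{1/2}$. If $\varepsilon^2\le1/(2G)$, all columns have norm at most one. Then $\beta^z\in\Theta(s,s_L)$, and for $z\ne z'$,
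$$
H(\beta^z-\beta^{z'})\ge\|\beta^z-\beta^{z'}\|^2/3\ge c_1\varepsilon^2 .
$$

Write $\eta(y)=x^\top\beta^z(y)$. Since $\mathbb A\eta=0$ and $\mathbb Ae^\eta\ge1$,
$$
{\rm KL}(P_z,P_0)=nE\Big\{\frac{\mathbb A(\eta e^\eta)}{\mathbb Ae^\eta}-\log\mathbb Ae^\eta\Big\}\le nE\,\mathbb A\{\eta(e^\eta-1)\}\le C_1n\varepsilon^2 ,
$$
where the last step uses A2. Take $\varepsilon^2=\min\{1/(2G),\log|\mathcal V|/(2C_1n)\}$. By (10), the events $\{H(\tilde\beta-\beta^z)<c_1\varepsilon^2/4\}$ are disjoint. Birgé's lemma proves the first claim, and the second follows from $H(\Delta)\le\|\Delta\|_F^2/q$. ∎

**Proof of Theorem 3.** We follow the cone argument of Negahban et al. (2012), after dividing the score between the penalties. By Lemma 4, $V_0(\Delta)=\sum_\ell\langle W^\ell,A_\ell\Delta\rangle$, where now
$$
W_m^\ell=\frac1n\sum_ix_{im}\big(\xi^\ell_{Y_i}-E\xi^\ell_{Y_i}\big).
$$
Let $r=d$ for $\ell=1$ and $r=\omega$ for $\ell=2$. Then $E\|W_m^\ell\|\le\sqrt{r/n}$, and changing $Y_i$ changes $\|W_m^\ell\|$ by at most $2|x_{im}|\sqrt r/n$. By McDiarmid's inequality, $\|W_m^\ell\|$ exceeds the first expression in $\nu(r)$ with probability at most $e^{-t_0}$. The same holds for the second expression, by (14) with $\varsigma^2=v_*/n$ and $b_0=2x_{\max}\sqrt r/n$.

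A union bound shows that, with probability at least $1-\alpha$, $|V_0(\Delta)|\le\Omega(\Delta)/2$ for all centered $\Delta$. Take $\Delta=\hat\beta-\beta^\dagger$, which we may assume is nonzero. The triangle inequality gives $\Omega(\beta^\dagger)-\Omega(\hat\beta)\le2\Omega_{\rm in}(\Delta)-\Omega(\Delta)$. By (19),
$$
0\le\mathcal K(\hat\beta)\le2\Omega_{\rm in}(\Delta)-\tfrac12\Omega(\Delta)\le\tfrac32\Omega_{\rm in}(\Delta)\le\tfrac14\kappa_0\Phi\|\Delta\|_F .
$$
In particular, $\Omega(\Delta)\le4\Omega_{\rm in}(\Delta)$. Hence $\gamma\sum_m\|\Delta_m\|_2\le4(\gamma\sqrt s+\lambda\sqrt{qs_L})\|\Delta\|_F$, and so $\|\Delta^\top x_i\|_2\le\tau\|\Delta\|_F$ for all $i$.

The minimizing $v$ in (18) lies between the smallest and largest values of $x_i^\top\Delta(y)$. Every argument of $\psi$ there is thus at most $\sqrt2\tau\|\Delta\|_F$ in absolute value. Since $\psi(z)\ge z^2/(2+|z|)$,
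$$
\mathcal K(\hat\beta)\ge\frac{\kappa_0\|\Delta\|_F^2}{2+\sqrt2\tau\|\Delta\|_F}.
$$
The two bounds on $\mathcal K(\hat\beta)$ and Condition 2 give $\|\Delta\|_F\le\Phi/2+\|\Delta\|_F/2$. ∎

## C Proofs of the Corollary and Remarks

**Proof of Corollary 1.** We have $q\le2^d$. Every nonzero eigenvalue of $A$ is at least $4/\chi\ge2/d^2$, so $\omega\le qd^4$. Thus $\log(q\omega)\le3d$, which gives $N_*\le N\le4N_*$.

Take $\bar\beta=\beta^\dagger$ and $\Delta=\hat\beta-\beta^\dagger$. The proof of Theorem 1 gives $\Delta\in\mathcal B_R$ with $R=C_0\Lambda^2N/n$. Projection ensures that $\|\check\beta(y)-\beta^\dagger(y)\|_2\le\min\{\|\Delta(y)\|_2,2B\}$. Hence $\|\check\beta-\beta^\dagger\|^2\le(1+2B)R$, proving (8).

Without projection, $\|\Delta\|^2\le(1+\|\Delta\|_{\rm col})R$. Since $\|\Delta\|_{\rm col}\le\sqrt q\|\Delta\|$, we obtain $\|\Delta\|\le\sqrt R+\sqrt qR$. This is of order $\sqrt R$ when $n\ge qN_*$.

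If $s_L=0$, Lemma 4 and (13) give instead $\|\Delta\|_{\rm col}\le\sqrt N\|\Delta\|+\sqrt nR/\Lambda$. Then
$$
\|\Delta\|\le\{R(1+\sqrt nR/\Lambda)\}^{1/2}+\sqrt NR,
$$
which is of order $\sqrt R$ when $n\ge N_*^2$. ∎

**Proof of Remark 1.** Write $\|M\|_{1,2}=\sum_m\|M_m\|_2$. For $\phi_1>1$ and $\phi_2>0$, the cone of MR is defined by
$$
(\phi_1-1)\|\Delta_{S^c}\|_{1,2}+\phi_1\phi_2\|\Delta_{S_L^c}D\|_{1,2}\le(\phi_1+1)\|\Delta_S\|_{1,2}+\phi_1\phi_2\|\Delta_{S_L}D\|_{1,2}.
$$
It contains every matrix whose only nonzero row has index $m\in S$ and is a centered sum of main effects $f$. Let $f$ run through a Euclidean orthonormal basis of that space. By symmetry, $\sum_ff(y)^2=d/q$ for each $y$. The average of the ratio defining $\kappa(\mathcal S,\phi)$ over this basis is therefore at most $\sum_ix_{im}^2/(nq)\le1/q$.

For the second claim, choose $\phi$ so that
$$
\frac{\phi_1+1}{\phi_1-1}=3+\frac{2\lambda\sqrt\chi}{\gamma},\qquad \frac{\phi_1\phi_2}{\phi_1-1}=\frac\lambda\gamma .
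$$
Since $\|\Delta_{S_L}D\|_{1,2}\le\sqrt\chi\|\Delta_S\|_{1,2}$, every $\Delta$ with $\Omega(\Delta)\le4\Omega_{\rm in}(\Delta)$ lies in this cone. ∎

**Proof of Remark 2.** The ANOVA subspace indexed by $I\subseteq[G]$ has dimension $\prod_{g\in I}(K_g-1)$. If $|I|\ge2$, its eigenvalue for $A$ is at least $\varrho^{-2}|I|(|I|-1)/G^2$. Otherwise its eigenvalue is zero.

Let $I$ contain each $g$ independently with probability $1-1/K_g\ge1/2$, and put $k=|I|$. Then
$$
\frac\omega q\le\varrho^4G^4\,E\Big[\frac1{k^2(k-1)^2};\,k\ge2\Big]\le90\varrho^4G^4\,E\frac1{(k+1)(k+2)(k+3)(k+4)} .
$$
The last expectation is at most its value for a ${\rm Binomial}(G,1/2)$ variable, which is at most $16/\{(G+1)\cdots(G+4)\}$. ∎
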